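# Sharp Regret–Communication Trade-offs for Distributed Online Convex Optimization With Messages of Unrestricted Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu et al. gave lower bounds on the number of messages that $n$ learners need for low regret over $T$ rounds of distributed online convex optimization (DOCO). Their main bounds use one hard network and a communication pattern fixed in advance. We determine how far these bounds can be raised for convex Lipschitz losses on the unit ball, with messages of unrestricted length. In the stochastic setting with heterogeneous data, on every fixed connected network and for every fixed budget of $r$ messages, the minimax regret is $\Theta(T^{1/(2-2^{-m})})$, where $m=\lfloor r/(2n-2)\rfloor$. For $T\ge n^3$, regret $\mathcal O(\sqrt{nT})$ takes $(2+o(1))(n-1)\log_2\ln T$ messages. Both lower bounds hold in dimension one, and for randomized event-triggered protocols that signal through silence. In the adversarial setting with static patterns, large $n$, large dimension and $n\ll r\ll T$, the minimax regret on the worst network is $(\sqrt2+o(1))\,n^{3/2}T/\sqrt r$. On Hamiltonian networks, a circulating token lowers the constant to at most $(1+\sqrt2)/2$.**

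***Index Terms*—Message complexity, distributed online learning, event-triggered communication, minimax regret.**

## I. Introduction

In DOCO, $n$ learners on a network each observe a private stream of convex losses, and each must compete with the best fixed model for the sum of all streams. When transmissions are expensive, the basic question is what regret a budget of $r$ messages can buy.

Liu et al. [1] studied this question for *static* patterns, in which the transmission times do not depend on the data. On a claw-shaped network, they proved the regret lower bounds $\Omega(n^{3/2}T/\sqrt r)$ for adversarial losses and $\Omega((nT)^{1/(2-2^{-2r/n})})$ for stochastic losses. Their algorithms repeat a convergecast followed by a broadcast, which costs $2n-2$ messages each time.

Three questions remain. The budget appears in the exponent of the stochastic bound, so what is the true exponent? Can learners save messages by choosing when to speak, so that silence is informative too? Is a convergecast followed by a broadcast the best use of a budget? Table I summarizes our answers.

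**TABLE I.** Bounds for messages of unrestricted length. Here $\alpha_m=1/(2-2^{-m})$. The adversarial rows assume static patterns, $n\ll r\ll T$, and $n$ and the dimension tending to infinity.

| Quantity | From [1] | This paper |
|---|---|---|
| Stochastic regret, $n$ and $r$ fixed | $\Omega(T^{\alpha_{2r/n}})$; static, claw | $\Theta(T^{\alpha_{\lfloor r/(2n-2)\rfloor}})$; all protocols and networks |
| Messages for stochastic regret $\mathcal O(\sqrt{nT})$, $T\ge n^3$ | $\Omega(n\ln\ln T)$; static, claw | $(2+o(1))(n-1)\log_2\ln T$; all protocols and networks |
| Adversarial regret divided by $n^{3/2}T/\sqrt r$, worst network | $\Theta(1)$ | $\sqrt2+o(1)$ |
| The same on Hamiltonian networks | $\mathcal O(1)$ | between $1-o(1)$ and $\frac{1+\sqrt2}2+o(1)$ |

Our main result is the stochastic lower bound, which improves the known regret bound by a polynomial factor. For example, with $r=2n-2$ and $n$ large, the exponent in [1] is about $16/31$, whereas the true exponent is $2/3$.

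Removing the static assumption requires a new hard instance. For one-dimensional linear losses, event triggering does save nearly half of the messages (Section V-B). We use a smooth loss whose derivative is a multiscale staircase. At each scale, the position of the minimizer depends on a sum of private parameters. Almost every learner must therefore speak, and almost every learner must afterwards be spoken to.

In the adversarial setting, an inequality valid for all schedules shows that convergecast and broadcast are asymptotically optimal on stars, leading constant included. On cycles and cliques they are not: the same regret is achievable with about 27% fewer messages.

## II. Related Work

The closest work is [1]. Earlier, Dekel et al. [2] obtained optimal stochastic regret by mini-batching, and Wan et al. [3] bounded adversarial regret from below in terms of communication rounds. Later work determines, up to logarithms, the dependence of regret on the spectral gap [4] and on the compression ratio [5]. Event-triggered DOCO algorithms appear in [6], [7]. We know of no earlier matching lower bound on their total number of messages in the stochastic setting.

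The exponents $\alpha_m$ and the $\ln\ln T$ scale come from batched bandits and learning with few switches [8]–[10]. Gao et al. [10] allow adaptive batches, but the end of a batch is chosen before its data are seen. An event-triggered sender watches its data continuously. Nested hard instances for batched convex optimization were used by Duchi, Ruan and Yun [11].

The number $2n-2$ is the classical cost of one-way gossip [12], and our count adapts the usual proof of that fact. That proof assumes that information travels only in messages, which is false in synchronous networks [13]. We handle silence with the rectangle property of protocols and an anticoncentration inequality [14].

For adversarial losses, we use a Gaussian rounding estimate known from [15]. Our update rule is a variant of the interleaved copies of Weinberger and Ordentlich [16]. Passing a token around a ring is familiar from incremental gradient methods [17].

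## III. Problem Formulation

*Network and losses:* There are $n\ge2$ learners on a known connected graph $G$ of diameter $D$. The feasible region $\mathcal C$ is the Euclidean unit ball in $\mathbb R^d$. In round $t\in[T]$, learner $i$ chooses $x_t^i\in\mathcal C$ and observes a convex $1$-Lipschitz function $f_t^i$. It may then send one message to each neighbor, delivered before round $t+1$. As in the lower bounds of [1], message length is unrestricted. Our hard losses are also $1$-smooth and bounded, so they satisfy Definitions 1–4 of [1].

*Communication pattern:* In an *adaptive* protocol, all actions of a learner, including whether to send, are measurable functions of its observed losses, its received messages with their senders and times, and a shared random seed. The protocol has budget $r$ if it sends at most $r$ messages in expectation on every instance. It is *static* if the set of triples (round, sender, recipient) is deterministic and fixed in advance.

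*Performance metrics:* Let $f_t=\sum_i f_t^i$. In the adversarial setting,
$$\mathcal R_i=\sum_t f_t(x_t^i)-\min_{x\in\mathcal C}\sum_t f_t(x).$$
We write $\mathcal R^*(G,T,r)$ for the minimax value of $\max_i\mathbb E\mathcal R_i$ over static protocols with budget $r$.

In the stochastic setting, all losses are independent, and $f_t^i$ has a law $\mathbb P_i$ that may depend on $i$. Let $\bar f=\mathbb Ef_t$, and call $\bar f(x)-\min_{\mathcal C}\bar f$ the *risk* of $x$. The pseudo regret $\bar{\mathcal R}_i$ is the expected total risk of $x_1^i,\dots,x_T^i$. We write $\bar{\mathcal R}^*(G,T,r)$ for the minimax value of $\max_i\bar{\mathcal R}_i$ over adaptive protocols with budget $r$.

## IV. Communication Complexity Lower Bounds

### A. Lower Bound for Adversarial DOCO

Let $\kappa_d=(\mathbb E\|Z\|)^2/d$ for a standard Gaussian $Z\in\mathbb R^d$. Then $\kappa_1=2/\pi$, and $\kappa_d\ge1-1/d$ because $\operatorname{Var}\|Z\|\le1$.

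**Theorem 1.** The following bounds hold for static protocols, even with oblivious linear losses.

(a) On every network, $\mathcal R^*\ge\kappa_d(n-1)T\sqrt{n/(r+n)}$.

(b) On the star with $n\ge3$ learners, $\mathcal R^*\ge\sqrt2\,\kappa_d(n-2)^{3/2}T/\sqrt{r+2n}$.

Part (b) must cover schedules in which leaves upload at different rates and at staggered times. The following inequality does this.

**Lemma 1.** Let $L_1,\dots,L_K>0$ sum to $T$, and let $a_1,\dots,a_K\in[0,1]$. Define
$$V=\max_p\sum_{k=1}^K L_k\left[a_k\sqrt{p_k}+(1-a_k)\sqrt{p_k+p_{k+1}}\right],$$
where $p$ ranges over probability vectors on $[K]$ and $p_{K+1}=0$. Then
$$V^2\ge \frac{2T^2}{1+K+\sum_k a_k}.$$

*Proof.* By continuity, assume $0<a_k<1$. A maximizer then has all $p_k>0$. Set $v_0=0$ and
$$u_k=\frac{L_ka_k}{V\sqrt{p_k}},\qquad v_k=\frac{L_k(1-a_k)}{V\sqrt{p_k+p_{k+1}}},\qquad h_k=\left(\frac{a_k^2}{u_k}+\frac{(1-a_k)^2}{v_k}\right)^{-1}.$$
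The objective is homogeneous of degree $1/2$, so each partial derivative at the maximizer equals $V/2$. This says that $u_k+v_k+v_{k-1}=1$. Substitution also gives $\sum_kL_k^2/h_k=V^2$. We claim that
$$2h_k\le1+a_k+(1-v_{k-1})^2-(1-v_k)^2.\tag{1}$$
Summing (1) and applying $T^2\le(\sum_kL_k^2/h_k)(\sum_kh_k)$ proves the lemma.

To verify (1), put
$$s=u_k+v_k,\quad\theta=u_k/s,\quad y=1-\theta,\quad z=1-a_k/\theta,\quad w=y+\theta z^2.$$
Then $h_k=sy/w$ and $1-v_{k-1}=s$. The right side of (1) minus the left side equals
$$\theta\left[(1-s)^2+s^2y+2sz^2/w-z\right].$$
This is nonnegative if $z\le0$. If $0<z<1$, let $c=1-z^2/w\in[0,1-z^2]$. The bracket equals
$$1-z-2sc+s^2(1+y)\ \ge\ 1-z-\frac{c^2}{1+y}.$$
If $w\le z$, then $c\le1-z$, and the last expression is nonnegative. If $w>z$, then $y>z/(1+z)$, and so
$$\frac{c^2}{1+y}\le\frac{(1-z^2)^2(1+z)}{1+2z}=(1-z)\,\frac{1+2z-2z^3-z^4}{1+2z}\le1-z.\qquad\blacksquare$$

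**Proof of Theorem 1.**

*1) Choosing the learner:* For (a), let $i$ be a learner that receives the fewest messages, and call all other learners *sources*. For (b), let $i$ be a leaf that receives the fewest messages, and let the sources be the other leaves. Write $n'$ for the number of sources.

Cut $[T]$ after every round in which a message is sent to $i$. This gives epochs of lengths $L_1,\dots,L_K$. In (b), call a source *active* in an epoch if it sends during that epoch. In (a), call every source active in every epoch. Let $a_k$ be the active fraction in epoch $k$.

*2) Constructing the losses:* Fix a positive probability vector $p$, and draw independent standard Gaussians $Z_1,\dots,Z_{K+1}\in\mathbb R^d$. Throughout epoch $k$, a source has loss $\langle X/\|X\|,x\rangle$, where
$$X=Z_k\ \text{ if it is active},\qquad X=\frac{\sqrt{p_k}Z_k+\sqrt{p_{k+1}}Z_{k+1}}{\sqrt{p_k+p_{k+1}}}\ \text{ otherwise}.$$
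All other losses are zero.

By induction over rounds, every message sent in epochs $1,\dots,k$ is a function of the seed and $Z_1,\dots,Z_k$. The models of $i$ in epoch $k$ therefore depend only on the seed and $Z_1,\dots,Z_{k-1}$. Their expected loss is zero.

*3) Bounding the regret:* Let $W=\sum_k\sqrt{p_k}Z_k$, and take the comparator $-W/\|W\|$. If $X$ and $W$ have cross-covariance $\varrho I$ with $\varrho\ge0$, then
$$\mathbb E\langle X/\|X\|,W/\|W\|\rangle\ge\kappa_d\varrho.$$
Indeed, in the Hermite expansion each degree $l$ contributes $\varrho^l$ times a squared norm, and the degree-one part of $x/\|x\|$ is $(\mathbb E\|Z\|/d)\,x$ (cf. [15]).

Here $\varrho=\sqrt{p_k}$ for active sources and $\varrho=\sqrt{p_k+p_{k+1}}$ for the others. Optimizing over $p$ shows that the worst-case regret is at least $\kappa_dn'V$.

In (a), $V=(\sum_kL_k^2)^{1/2}\ge T/\sqrt K$ and $K\le1+r/n$. In (b), suppose that the hub sends $r'$ messages. Then $K\le1+r'/(n-1)$ and $\sum_ka_k\le(r-r')/(n-2)$. Hence $1+K+\sum_ka_k\le(r+2n)/(n-2)$, and Lemma 1 finishes the proof. ∎

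*Comparison with existing works:* The losses in [1], [3] are independent across blocks. Here, a source that stays silent uses the randomness of the next epoch in advance. This is what charges the protocol for uploads as well as downloads.

### B. Lower Bound for Stochastic DOCO

Recall that $\alpha_m=1/(2-2^{-m})$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $G$ be any connected network with $n\ge2$, let $d,T\ge1$ and $m\ge0$ be integers, and let $0<\gamma\le1/2$. If $r\le(1-\gamma)(m+1)(2n-2)$, then
$$\bar{\mathcal R}^*(G,T,r)\ge\left(\frac{\gamma}{m+1}\right)^{C(m+1)}\sqrt n\;T^{\alpha_m}.$$

**Corollary 1.** Let $T$ exceed an absolute constant, and suppose that
$$r\le(2n-2)\lfloor\log_2\ln T-2\log_2\ln\ln T\rfloor.$$
Then, on every connected network, $\bar{\mathcal R}^*\ge\sqrt{nT}\exp((\ln\ln T)^2/5)$.

*Proof.* Let $m$ be the floor above and let $\gamma=1/(m+1)$. Since $\alpha_m-1/2\ge2^{-m-2}$, we have $T^{\alpha_m}\ge\sqrt T\exp((\ln\ln T)^2/4)$. The prefactor in Theorem 2 is $\exp(-\mathcal O(\ln\ln T\cdot\ln\ln\ln T))$. ∎

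**Proof of Theorem 2.** We construct one prior over instances and $m+1$ disjoint time windows. Under this prior, low regret forces almost $2n-2$ expected messages in every window.

*1) Choosing the parameters:* Let $\Lambda=T^{\alpha_m}$, and write $x_1$ for the first coordinate of $x$. Giving all learners the same loss $\pm x_1$, with a random sign, forces regret $n$ in the first round. This proves the theorem if $\Lambda<m+1$, so assume $\Lambda\ge m+1$. Define
$$\tau_0=1,\qquad\tau_{k+1}=\Lambda\sqrt{\tau_k},\qquad\text{so that }\tau_{m+1}=T.\tag{2}$$
Starting at round $1$, take consecutive windows $k=0,\dots,m$ of lengths
$$\ell_k=\left\lfloor\frac{\tau_{k+1}}{m+1}\right\rfloor\ge\frac{\tau_{k+1}}{2(m+1)}.$$
They fit in $[T]$, and at most $\tau_k$ rounds precede window $k$.

We use the following case of the Kolmogorov–Rogozin inequality [14]. There is an absolute constant $C_0\ge1$ such that, if at least half of $q$ independent integer-valued variables have all their atoms at most $1/2$, then every atom of their sum is at most $C_0/\sqrt q$.

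Put $\zeta=\gamma/20$ and $n_0=C_0^2/\zeta^3$, and let
$$(q,Q)=\begin{cases}(1,1),&n\le n_0,\\ \big(\lceil\zeta n\rceil,\ \lfloor\sqrt{n/n_0}\rfloor\big),&n>n_0.\end{cases}$$
In both cases $q<n$, $q\le1+\zeta n$, and $\frac12\sqrt{n/n_0}\le Q\le n/2$. Finally, set
$$A=\lceil n_0/\zeta\rceil,\qquad H=\left\lceil2A\sqrt{n_0(m+1)/\zeta}\right\rceil+1,\qquad N=4H+1,\qquad\epsilon_k=\frac{N^{-k-1}}{\sqrt{\tau_k}}.$$
Both $n_0$ and $N$ are at most a fixed power of $(m+1)/\gamma$.

*2) Constructing the losses:* For a digit vector $w=(w_0,\dots,w_m)$ in $\mathcal W=\{-H,\dots,H\}^{m+1}$, let
$$z(w)=\sum_kw_kN^{-k-1},\qquad s(w)=Q\sum_k\epsilon_kw_k.$$
Consider a step from $w$ to its lexicographic successor in which digit $k$ increases. We have $2H/(N-1)=1/2$ and $\epsilon_{l+1}\le\epsilon_l/N$. Hence $z$ grows by an amount in $[N^{-k-1}/2,\,N^{-k-1}]$, and $s$ grows by an amount in $[Q\epsilon_k/2,\,Q\epsilon_k]$.

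Let $\Phi(0)=0$. Let $\Phi'$ interpolate the points $(z(w),s(w))$ linearly and be constant outside their range. Then $\Phi$ is convex and $2Q$-smooth, $|\Phi'|\le Q/4$, and $|z(w)|\le1/4$.

Draw $\theta_{j,k}$, for $j\in[n]$ and $0\le k\le m$, independently and uniformly from $\{-A,\dots,A\}$. Define integers $w_k$ and $U_k$ by
$$S_k=\sum_j\theta_{j,k}=Qw_k+U_k,\qquad0\le U_k<Q.$$
Given $\theta$, learner $j$ has independent signs $b_t^j\in\{\pm1\}$ with mean $\sum_k\epsilon_k\theta_{j,k}\in[-\frac14,\frac14]$. Its loss is
$$f_t^j(x)=\frac12\left[\frac{\Phi(x_1)+x_1\sum_k\epsilon_kU_k}{n}-b_t^jx_1\right].\tag{3}$$
These losses are convex, $1$-Lipschitz, $1$-smooth and bounded by $1$. Their expected sum is
$$\bar f(x)=\tfrac12\left[\Phi(x_1)-s(w)x_1\right].$$
Since $\operatorname{Var}S_k\le nA^2$, Chebyshev's inequality and a union bound give
$$\Pr(w\notin\mathcal W)\le\zeta.\tag{4}$$

**Lemma 2.** Let $\delta_k=Q\epsilon_kN^{-k-1}/128$. Fix a finite sequence of models and all digits of $w\in\mathcal W$ except $w_k$. The sequence has average risk below $\delta_k$ for at most one value of $w_k$.

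*Proof.* The risk of $x$ under $w$ is $\frac12\int_{z(w)}^{x_1}(\Phi'-s(w))$. Suppose that $w$ and $w'$ differ only in digit $k$, with $w_k<w'_k$. Between $z(w)$ and $z(w')$ lies an interpolation interval $J$ at which digit $k$ increases. Its length is at least $N^{-k-1}/2$. On $J$, the function $\Phi'$ rises linearly by at least $Q\epsilon_k/2$ and stays in $[s(w),s(w')]$.

If $x_1$ is at or beyond the midpoint of $J$, integration over the left half of $J$ shows that the risk under $w$ is at least $2\delta_k$. Otherwise, the right half gives the same bound under $w'$. The two average risks therefore sum to at least $2\delta_k$. ∎

*3) Cutting each window in two:* Fix a protocol with worst-case regret $R$, and fix a window $k$. Order the possible transmissions in the window lexicographically by (round, sender, recipient). Rank the learners by their first transmission in the window. Learners that never send come last, in order of index.

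The last $q$ learners form the *late set*. The *cut* is the first transmission of the learner ranked $n-q$, or the end of the window if that learner never sends. No late learner sends before the cut.

Let $E_i$ be the event that $i$ is not late and that no message of the window after the cut is addressed to $i$. The number $M_k$ of messages in the window satisfies
$$M_k\ge2(n-q)-2\sum_i\mathbf 1_{E_i}.\tag{5}$$
Indeed, if the learner ranked $n-q$ never sends, the right side is zero. Otherwise, at least $n-q$ messages are sent up to and including the cut, and at least $n-q-\sum_i\mathbf 1_{E_i}$ are sent after it.

*4) Bounding what silence reveals:* The next lemma is the core of the proof.

**Lemma 3.** For every learner $i$, $\Pr(E_i)\le3\zeta+R/(\ell_k\delta_k)$.

*Proof.* Let $E'_i$ be the event that $E_i$ holds, that $w\in\mathcal W$, and that the models of $i$ have average risk below $\delta_k$ in the window. By (4) and Markov's inequality, it suffices to show that $\Pr(E'_i)\le2\zeta$.

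Condition throughout on the seed and on all $\theta_{j,l}$ with $l\ne k$. We may assume that the digits $w_l$, $l\ne k$, lie in $[-H,H]$.

*Information before the window.* Let $\beta_j$ be the largest atom of the posterior of $\theta_{j,k}$, given the signs of learner $j$ before the window. Let $P_a$ be the law of those signs when $\theta_{j,k}=a$. Changing $a$ by one changes their mean by $\epsilon_k$. Pinsker's inequality therefore gives $\mathrm{TV}(P_a,P_{a+1})\le\epsilon_k\sqrt{\tau_k}\le1/N$. Since $\max_aP_a\le P_{-A}+\sum_a(P_{a+1}-P_a)_+$ pointwise,
$$\mathbb E\beta_j=\frac{\sum_y\max_aP_a(y)}{2A+1}\le\frac{1+2A/N}{2A+1}\le\frac1A.\tag{6}$$
The variables $\beta_j$ are independent.

*Auxiliary executions.* For $0\le u<Q$, the *$u$-run* is the execution on the same signs, with $U_k$ replaced by the constant $u$ in (3). The true execution is the $U_k$-run. For a set $B$ of $q$ learners, the *$(u,B)$-run* additionally suppresses every message that a member of $B$ attempts to send in window $k$.

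Let $\mathcal G_B$ be the $\sigma$-field generated by the parameters and signs of the learners outside $B$, together with the signs of the members of $B$ before the window. Two facts follow from the definitions.

- All unsuppressed messages of the $(u,B)$-run, through the end of the window, are $\mathcal G_B$-measurable.
- Given $\mathcal G_B$, the pairs $(\theta_{j,k},(b_t^j)_t)$ for $j\in B$ are independent, and the largest atom of $\theta_{j,k}$ is $\beta_j$.

Let $F(u,B)$ be the event that the late set of the $u$-run is $B$. Let $F_0$ be the event that the late set of the $(u,B)$-run is $B$. For $j\in B$, let $F_j$ be the event that, in the $(u,B)$-run, $j$ attempts no transmission in the window before the cut. Then
$$F(u,B)=F_0\cap\bigcap_{j\in B}F_j.\tag{7}$$
Indeed, the two runs agree until a member of $B$ first attempts to send. On either side of (7), this does not happen before the cut, so the runs have the same cut and the same late set. Note that $F_0\in\mathcal G_B$, and that $F_j$ is determined by $\mathcal G_B$ and the signs of $j$.

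*Reduction to guessing.* Suppose $i\notin B$. Consider the models that $i$ would choose in the window if it received its messages of the $(u,B)$-run up to and including the cut, and none afterwards. These models are $\mathcal G_B$-measurable. Let $\hat w(u,B)$ be the value of digit $k$ for which their average risk is below $\delta_k$, or $0$ if there is none. By Lemma 2, this is well defined.

If $E'_i$ holds with $U_k=u$ and late set $B$, these are the true models of $i$, and so $w_k=\hat w(u,B)$. Therefore
$$\Pr(E'_i)\le\sum_{u=0}^{Q-1}\ \sum_{B\not\ni i}\Pr\big(F(u,B),\ S_k=Q\hat w(u,B)+u\big).\tag{8}$$
Given $\mathcal G_B$, the equation in (8) prescribes a single value for $\sum_{j\in B}\theta_{j,k}$.

*Case $n\le n_0$.* Here $q=Q=1$. By (6), each term of (8) is at most $1/A$. The sum is at most $n_0/A\le\zeta$.

*Case $n>n_0$.* Fix $u$ and $B$, and let $\pi_j=\Pr(F_j\mid\mathcal G_B)$. Split the term in (8) according to the $\mathcal G_B$-measurable event that at least $q/2$ members of $B$ have $\pi_j\ge2\beta_j$.

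On this event, condition on $\mathcal G_B$ and $F(u,B)$. By (7), the variables $\theta_{j,k}$, $j\in B$, remain independent. At least half of them have all atoms at most $\beta_j/\pi_j\le1/2$. This part of the term is thus at most $(C_0/\sqrt q)\Pr(F(u,B))$. For each $u$, the events $F(u,B)$ are disjoint. These parts therefore total at most $QC_0/\sqrt q\le\zeta$.

On the complementary event, some $B'\subseteq B$ of size $\lceil q/2\rceil$ satisfies
$$\Pr(F(u,B)\mid\mathcal G_B)\le\prod_{j\in B'}2\beta_j.$$
Summing over $B'$ and using (6), this part of the term is at most $2^q(2/A)^{q/2}$. These parts total at most
$$Q\binom nq2^q\left(\frac2A\right)^{q/2}\le Q\left(\frac{2e}{\zeta}\sqrt{\frac2A}\right)^q\le Q2^{-q}\le\zeta.$$
Here we used $A\ge\zeta^{-4}$, $\zeta\le1/40$ and $Q\le\zeta\sqrt q$. Thus $\Pr(E'_i)\le2\zeta$. ∎

*5) Bounding the regret:* Suppose that $R\le\zeta\ell_k\delta_k$ for every $k$. By (5) and Lemma 3,
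$$\mathbb EM_k\ge2(n-q)-8\zeta n\ge2(n-1)-10\zeta n\ge(1-\gamma/2)(2n-2).$$
Summing over the $m+1$ windows contradicts the budget. Hence, for some $k$,
$$R>\zeta\ell_k\delta_k\ge\frac{\zeta Q}{256(m+1)N^{2k+2}}\cdot\frac{\tau_{k+1}}{\sqrt{\tau_k}}\ge\frac{\zeta\sqrt n\,T^{\alpha_m}}{512(m+1)\sqrt{n_0}\,N^{2m+2}}.$$
The bounds on $n_0$ and $N$ from step 1 complete the proof. ∎

*Comparison with existing works:* Theorem 2 of [1] charges about $n/2$ messages per update, namely those that cross the long path of the claw at predetermined times. Our bound charges the full $2n-2$. It makes no use of the topology, and it allows transmission times and message counts to depend on the data.

## V. Communication-Efficient DOCO Algorithms

On a breadth-first search (BFS) tree, a convergecast followed by a broadcast uses $2n-2$ messages. If it starts in round $t$, all learners hold its result before round $t+2D+1$. We call this operation a *synchronization*.

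### A. Algorithms for the Adversarial Setting

Both algorithms use the same update rule. Suppose that a learner divides time into $K$ epochs, and that the global loss of epoch $k$ splits as $\phi_k+\psi_k$. The convex function $\phi_k$ is $P$-Lipschitz and is available before epoch $k+1$. The convex function $\psi_k$ is $P'$-Lipschitz and is available before epoch $k+2$.

Put $b=P'/\sqrt2$ and $\eta=1/\sqrt K$. Throughout epoch $k$, the learner plays
$$y_k=\Pi_{\mathcal C}\left(\frac{Py_{k-1}+by_{k-2}-\eta(g_{k-1}+g'_{k-2})}{P+b}\right),\tag{9}$$
where $g_k\in\partial\phi_k(y_k)$ and $g'_k\in\partial\psi_k(y_k)$ have norms at most $P$ and $P'$. We set $y_{-1}=y_0=0$, and gradients with indices outside $[K]$ are zero.

**Lemma 4.** Rule (9) has regret at most $(P+\sqrt2P')\sqrt K$.

*Proof.* For $x\in\mathcal C$, nonexpansiveness of the projection and convexity give
$$(P+b)\|y_k-x\|^2\le P\left\|y_{k-1}-\tfrac\eta Pg_{k-1}-x\right\|^2+b\left\|y_{k-2}-\tfrac\eta bg'_{k-2}-x\right\|^2.$$
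Expanding and summing over $k=1,\dots,K+2$ yields
$$2\eta\sum_k\langle g_k+g'_k,y_k-x\rangle\le P+2b+\eta^2K\left(P+P'^2/b\right)=2(P+\sqrt2P').\qquad\blacksquare$$

**Theorem 3.** Deterministic static protocols with budget $r$ achieve the following bounds for every learner.

(a) On any connected network, if $n\le r\le nT/(8D)$, then
$$\mathcal R_i\le\sqrt2\,\frac{n^{3/2}T}{\sqrt r}\left(1+\frac{8Dr}{nT}\right).$$

(b) On a network with a Hamiltonian cycle, if $1\le r\le T$, then
$$\mathcal R_i\le\frac{1+\sqrt2}2\cdot\frac{n^{3/2}T}{\sqrt r}\sqrt{\left(1+\frac rT\right)\left(1+\frac{4n}r\right)}.$$

*Proof.* We pad incomplete epochs with zero losses.

(a) Use $K=\lfloor r/(2n-2)\rfloor+1$ epochs of length $L=\lceil T/K\rceil$. Then $r/(2n)\le K\le2r/n$ and $L>2D$. Let $\psi_k$ consist of the last $2D$ rounds of epoch $k$, and let $\phi_k$ consist of the rest.

For $k<K$, a synchronization starting in round $kL-2D$ collects $g_k+g'_{k-1}$ and distributes $y_{k+1}$. Lemma 4 with $P=nL$ and $P'=2nD$ bounds the regret by $(nT/\sqrt K)(1+4DK/T)$, which gives (a).

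(b) Let $h=\lceil T/r\rceil$. A token moves one step along the cycle in each of the rounds $h,2h,\dots$. Each sender adds its new losses to the token. Each learner runs (9) on its own epochs, which end when the token is sent to it and have length $nh$.

When the token arrives, it lacks the last $(l-1)h$ losses of the learner $l$ steps behind, for $l=1,\dots,n$. It brings these losses on its next visit. We may therefore take
$$P'=\tfrac12n(n-1)h,\qquad P=\tfrac12n(n+1)h,\qquad K\le\frac T{nh}+2.$$
Lemma 4 bounds the regret by $\frac{1+\sqrt2}2n^{3/2}\sqrt{hT(1+2nh/T)}$. Finally, use $h\le(T/r)(1+r/T)\le2T/r$. ∎

*Comparison with existing works:* Part (a) is the dual-block schedule of DB-TDOCO [1] with a reweighted update, and each of its messages is one vector. In part (b), the token carries loss functions in general. For linear losses, one running sum of gradients suffices, because (9) uses only the sum of the newly arrived gradients.

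### B. Algorithms for the Stochastic Setting

The matching upper bound follows the batch-to-online scheme of [1]. Fix times $t_1\le\dots\le t_m\le t_{m+1}=T$. All learners start at $0$. A synchronization starting in round $t_k$ brings all observed losses to the root and distributes
$$\hat x_k=\arg\min_{x\in\mathcal C}\ \frac1{nt_k}\sum_{t\le t_k}f_t(x)+\frac{\|x\|^2}{\sqrt{nt_k}}.$$
Every learner switches to $\hat x_k$ in round $t_k+2D+1$.

**Theorem 4.** This static protocol sends at most $m(2n-2)$ messages. With suitable times $t_k$, it achieves the following bounds on every connected network and in every dimension.

(a) For every $m\ge0$, $\bar{\mathcal R}_i\le2nD+(2n+4m\sqrt n)T^{\alpha_m}$.

(b) For $T\ge4$ and $m=\lceil\log_2\log_2T\rceil$, $\bar{\mathcal R}_i\le3nD+16\sqrt{nT}$.

*Proof.* We use the stability argument of [18]. The objective is $(2/\sqrt{nt_k})$-strongly convex. Replacing one loss by an independent copy therefore moves $\hat x_k$ by at most $1/\sqrt{nt_k}$. Averaging over the replaced loss shows that $\mathbb E\bar f(\hat x_k)/n$ exceeds the expected empirical average at $\hat x_k$ by at most $1/\sqrt{nt_k}$. This step needs independent losses, but not identical laws.

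The regularizer costs at most another $1/\sqrt{nt_k}$, so the expected risk of $\hat x_k$ is at most $2\sqrt{n/t_k}$. Consequently,
$$\bar{\mathcal R}_i\le n(t_1+2D)+2\sqrt n\sum_{k=1}^m\frac{t_{k+1}}{\sqrt{t_k}}.$$
For (a), take $t_k=\lceil\tau_k\rceil$ with $\tau_k$ from (2). For (b), take $t_{m+1-j}=\lceil T2^{-(2^j+j-1)}\rceil$ for $0\le j\le m$. Then $t_1=1$, and the sum is at most $\sum_{j<m}(2^{1-j/2}\sqrt T+1)\le8\sqrt T$. ∎

*Comparison with existing works:* This protocol forwards raw feedback, whereas DB2O [1] sends short messages. Its role is to show that Theorem 2 is tight in the model where that theorem is proved.

*Silence helps for linear losses:* Let $d=1$, let the losses be linear, and fix $n$ and $m$. At the times in part (a), run only a convergecast. The root obtains the empirical mean $\hat s_k$ of the total slope, whose true mean is $s$. Learners play $0$ until they hear otherwise. The root broadcasts $-\operatorname{sign}\hat s_k$ once, the first time that $|\hat s_k|>\rho_k=\sqrt{2n\ln T/t_k}$.

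By Hoeffding's inequality, $|\hat s_k-s|\le\rho_k$ for all $k$, except with probability at most $2m/T$. In that case a broadcast model is optimal, and silence at stage $k$ means that $0$ has risk at most $2\rho_k$. The regret is thus $\mathcal O(T^{\alpha_m}\sqrt{\ln T})$ with only $(m+1)(n-1)$ messages. Theorem 2 would therefore be false for this class of losses.

## VI. Analysis on Typical Networks

Theorems 1 and 3 give the adversarial constants.

**Corollary 2.** Consider static patterns. Let $n$, $d$ and $r/n$ tend to infinity with $r=o(nT/D)$, and put $c=\mathcal R^*\sqrt r/(n^{3/2}T)$.

1. On all connected networks, $1-o(1)\le c\le\sqrt2+o(1)$.
2. On stars, $c=\sqrt2+o(1)$.
3. On Hamiltonian networks with $r=o(T)$, $c\le(1+\sqrt2)/2+o(1)$.

The third case covers cycles, cliques, and rectangular grids with an even number of nodes and both sides at least two. On these networks the token beats every static protocol that only repeats synchronizations on a fixed tree. In such a protocol a leaf receives at most $r/(2n-2)$ messages, so the proof of Theorem 1(a) forces the constant $\sqrt2-o(1)$. For equal regret, the token needs only a fraction $(1+\sqrt2)^2/8\approx0.73$ of the messages.

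In the stochastic setting, topology affects neither the exponent nor the leading message count.

**Corollary 3.** The following hold on every connected network and in every dimension, for both adaptive and static protocols.

1. For fixed $G$ and $r$, the minimax regret is $\Theta(T^{\alpha_m})$ with $m=\lfloor r/(2n-2)\rfloor$. The implied constants depend only on $n$ and $r$.
2. For any constant $c\ge19$ and $T\ge nD^2$, the budget needed for regret $c\sqrt{nT}$ is $(2n-2)(\log_2\ln T+\mathcal O(\ln\ln\ln T))$ as $T\to\infty$, uniformly in $G$.

*Proof.* For the first claim, apply Theorem 4(a), and Theorem 2 with
$$\gamma=\min\left\{\frac12,\ 1-\frac r{(m+1)(2n-2)}\right\}.$$
For the second, apply Theorem 4(b) and Corollary 1. ∎

## VII. Conclusion

For stochastic DOCO with heterogeneous data and unrestricted message length, the regret exponent improves exactly once per $2n-2$ messages. Topology, randomization and event triggering do not change this price. For adversarial DOCO with static patterns, in the regime of Corollary 2, the worst-case constant is $\sqrt2$, and Hamiltonian networks admit a strictly smaller one.

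We have not determined the exact constant on Hamiltonian networks, which lies between $1$ and $(1+\sqrt2)/2$. We also leave open whether the token's advantage persists for nonlinear losses when each message is a single vector.

## References

[1] J. Liu, L. Zhang, F. He, C. Zhang, S. Jiang, and X.-Y. Li, "Communication-efficient regret-optimal distributed online convex optimization," *IEEE Trans. Parallel Distrib. Syst.*, 2024, doi:10.1109/TPDS.2024.3403883.

[2] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Mach. Learn. Res.*, vol. 13, 2012.

[3] Y. Wan, G. Wang, W.-W. Tu, and L. Zhang, "Projection-free distributed online learning with sublinear communication complexity," arXiv:2103.11102.

[4] Y. Wan et al., "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[5] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

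[6] X. Cao and T. Başar, "Decentralized online convex optimization with event-triggered communications," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[7] K. Zhang, X. Yi, Y. Li, M. Cao, T. Chai, and T. Yang, "Distributed online constrained convex optimization with event-triggered communication," arXiv:2311.01957.

[8] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Proc. NeurIPS*, 2013.

[9] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[10] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[11] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," in *Proc. COLT*, 2018.

[12] F. Harary and A. J. Schwenk, "The communication problem on graphs and digraphs," *J. Franklin Inst.*, vol. 297, 1974.

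[13] N. Santoro, *Design and Analysis of Distributed Algorithms*. Wiley, 2007.

[14] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.

[15] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," in *Proc. ICALP*, 2010.

[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[17] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, 2001.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.
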